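# The price of last-in-first-out loading in the random double traveling salesman problem with multiple stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double TSP with $s$ stacks of capacity $q$ when the $n$ pickup and $n$ delivery locations are independent and uniform in the unit square and $n\to\infty$. Call loading *free* if the optimum is asymptotic to the total length of two unconstrained shortest circuits. We prove that loading is free exactly when a random permutation can be loaded after deleting $o(n)$ items on average. With infinite capacity, this gives a sharp threshold at $2\sqrt n$ stacks. With capacity $q\sim\kappa\sqrt n$, the transition occurs at $s/\sqrt n=1/\kappa+(1/6+o(1))\kappa^2$ as $\kappa\to0$. With capacity $\lceil n/s\rceil$, loading is free if and only if $s/\sqrt n\to\infty$. For every feasible capacity, the optimum has order $\sqrt n+n^{3/4}/\sqrt s$ with high probability. For fixed $s$, it has a limit constant that does not depend on the capacity. We deduce the order of the integrality gap of the formulation with arc and precedence variables.

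*MSC:* 90C27, 90B06, 60C05, 90C57

*Keywords:* Traveling salesman problem, Multiple stacks, Probabilistic analysis, Increasing subsequences, Integrality gap

---

In the *double TSP with multiple stacks*, a vehicle collects $n$ items along a Hamiltonian circuit of one city and then delivers them along a Hamiltonian circuit of another. The items travel in $s$ stacks of capacity $q$. They cannot be rearranged, and only the top of a stack is accessible. The total length of the two circuits is to be minimized.

The problem is due to Petersen and Madsen [1], whose benchmark consists of random points in two squares. Barbato, Grappe, Lacroix and Wolfler Calvo [2] solve instances of this benchmark with two stacks and up to 18 items, and make two observations. First, for symmetric costs, their linear relaxation is no better than the bound obtained by solving two separate TSPs. Second, imposing the smallest feasible capacity raises the optimum by less than 4% on every instance they solve. This suggests a question that does not seem to have been asked. *On large random instances, what do the stacks cost compared with two separate TSPs, and when does their capacity matter?*

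The comparisons with the TSP that we know of concern the worst case [3,4]. Alfandari and Toulouse [4] show that, for metric costs, one stack costs at most $s$ times as much as $s$ stacks. On random instances, this only places the optimum between the orders $n^{3/4}/s$ and $n^{3/4}$.

More is known when the two circuits are given. With infinite capacity, the number of stacks they require is the length of a longest monotone subsequence [3,5]. The Logan–Shepp–Vershik–Kerov theorem [6,7] therefore shows at once that $(2+\varepsilon)\sqrt n$ stacks usually accommodate the two shortest circuits. It does not tell whether slightly longer circuits could do with far fewer stacks. With finite capacity, loading two given circuits is the bounded coloring problem on permutation graphs, which is NP-complete [8,9]. Stacking with random arrivals and departures, without routing, is analyzed in [10].

Section 1 fixes the model, and Section 2 gives three tools for reloading items. Section 3 contains the main results: a criterion for the stacks to be asymptotically free, and the thresholds it implies. Section 4 supplies the required estimates on bounded colorings of random permutations. In Section 5, we find the order of the optimum for all $s$ and $q$. We also show that the second observation above holds in the limit for every fixed $s$, although it fails for $s\sim c\sqrt n$ with $c\ge2$. Section 6 quantifies the first observation. Two longer proofs are given in the Appendix.

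## 1. Definitions

Item $i\in\{1,\dots,n\}$ has pickup location $X_i$ and delivery location $Y_i$. These $2n$ points are independent and uniform in $[0,1]^2$. Both depots are at the center, and costs are unrounded Euclidean distances.

The parameters $s$ and $q$ may depend on $n$. They always satisfy $sq\ge n$, and $q=\infty$ is allowed. An event holds *with high probability* (whp) if its probability tends to 1. The letter $C$ denotes absolute constants, which may change from line to line. All asymptotic arguments below also apply along subsequences.

A circuit is identified with the linear ordering in which it visits the items. We write $P$ for the pickup ordering and $D$ for the *reverse* of the delivery ordering. The total length of the two circuits is $\operatorname{cost}(P,D)$. It is $\operatorname{cost}_U(P,D)$ when both are restricted to a set $U$ of items.

A *chain* of $(P,D)$ is a set of items on which $P$ and $D$ agree. An *antichain* is a set on which they are opposite. The *width* is the largest size of an antichain. By Dilworth's theorem, it is also the least number of chains in a partition of the items.

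The pair $(P,D)$ is *$s,q$-loadable* if the items can be partitioned into $s$ chains, possibly empty, of size at most $q$. This is the $s,q$-consistency of [2]. Let $\mathrm{OPT}_{s,q}$ be the least cost of such a pair, and let $\mathrm{OPT}_{s,q}(U)$ be the same quantity for the items of $U$. We omit $q$ when it is infinite.

Let $Z$ be the least cost of an arbitrary pair. We say that loading is

- *free* if $\mathrm{OPT}_{s,q}/Z\to1$ in probability;
- *costly* if, for some $\varepsilon>0$, whp $\mathrm{OPT}_{s,q}\ge(1+\varepsilon)Z$.

The *deficiency* of $(P,D)$ is the least number of items whose deletion makes the pair $s,q$-loadable. We denote by $\rho_n(s,q)$ the expected deficiency of two independent uniform orderings, divided by $n$.

We use the following known results.

**Theorem 1.1** ([11]). *The length of a shortest cycle through $X_1,\dots,X_n$, divided by $\sqrt n$, converges in probability to a constant $\beta>0$. Hence $Z/\sqrt n\to2\beta$ in probability.*

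**Theorem 1.2** ([6,7,12]). *Let $L_m$ be the length of a longest increasing subsequence of a uniform permutation of size $m$. Then $L_m/\sqrt m\to2$ in probability and in mean. For each $c<2$ there is $a>0$ such that $\Pr(L_m\le c\sqrt m)\le e^{-am}$ for all large $m$.*

We also use two inequalities for a function $f$ of $n$ independent variables [13]. If changing one variable changes $f$ by at most 1, *McDiarmid's inequality* gives $\Pr(f\le \mathbb Ef-t)\le e^{-2t^2/n}$ for $t\ge0$. If $f_i$ does not depend on the $i$th variable, the *Efron–Stein inequality* gives $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

## 2. Reloading a subset of the items

By the triangle inequality, deleting items does not increase the cost of a pair. Pairs on disjoint sets of items can be *concatenated*, in the same order in $P$ and in $D$. The result costs at most the sum of their costs, and any union of one chain from each pair is a chain.

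The first inequality below extends an argument of [4]. The second uses the idea of Walker's alias method [14].

**Proposition 2.1.** *If $U$ is a union of $w$ chains of $(P,D)$ and $|U|\le sq$, then*
$$\mathrm{OPT}_s(U)\le\lceil w/s\rceil\operatorname{cost}_U(P,D)\qquad\text{and}\qquad \mathrm{OPT}_{s,q}(U)\le2\,\mathrm{OPT}_s(U).$$

**Proof.** For the first inequality, split the chains into $\lceil w/s\rceil$ groups of at most $s$. Restrict $(P,D)$ to each group and concatenate.

For the second, we claim that $s$ disjoint chains of total size at most $sq$ can be repartitioned into $s$ sets of size at most $q$, each a union of two subchains. If no chain has more than $q$ items, there is nothing to do. Otherwise, complete a smallest chain to size $q$ with items of a largest one. This leaves $s-1$ chains of total size at most $(s-1)q$, and the claim follows by induction.

Apply the claim to a pair attaining $\mathrm{OPT}_s(U)$. Concatenate the restriction of this pair to the first subchains with its restriction to the second subchains. □

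The proof uses only the triangle inequality. Thus capacity at most doubles the optimum of any metric instance.

**Lemma 2.2.** *For every integer $t\ge1$, one can associate with the instance two independent uniform orderings $P_t$ and $D_t$ such that, for all $U$,*
$$\operatorname{cost}(P_t,D_t)\le Z+Ct,\qquad \operatorname{cost}_U(P_t,D_t)\le C\big(\sqrt{|U|}+|U|/t\big).$$

**Proof.** Cut each city into $t^2$ equal square cells. By Karp's partition bound [15], the shortest cycles through the points of the individual cells have total length at most $Ct$ more than a shortest cycle through all the points. Order the cells according to the positions of their centers on the Sierpiński curve. In this order, any $m$ points of the unit square form a path of length at most $C\sqrt m$ [16].

Visit the cells in this order, following a shortest cycle minus an edge inside each. The connections cost at most $Ct$, which gives the first bound. The second follows by moving each point of $U$ to the center of its cell.

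With ties broken lexicographically, the construction ignores the labels of the points. Hence each ordering is uniform. They are independent because the two cities are. □

**Lemma 2.3.** *Suppose that each of several disjoint blocks is partitioned into $k$ parts, possibly empty, of size at most $M$. Then their union can be partitioned into $k$ sets, each made of one part from every block, whose sizes differ by at most $M$.*

**Proof.** Add the blocks one at a time, giving the $j$th largest part to the $j$th smallest current set. If $a\le a'$ and $b\ge b'$, then $|(a+b)-(a'+b')|\le\max(a'-a,\,b-b')$. So the bound $M$ is preserved. □

## 3. When loading is free

Our main result says that the geometry of the cities disappears from the question of whether loading is free.

**Theorem 3.1.** *Loading is free if and only if $\rho_n(s,q)\to0$. If $\liminf\rho_n(s,q)>0$, then loading is costly.*

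It yields the following thresholds.

**Theorem 3.2.** *Suppose that $s/\sqrt n\to c$ and $q/\sqrt n\to\kappa$, where $c,\kappa\in[0,\infty]$.*

1. *If $c<2$, loading is costly. If $c=\infty$, or if $c\ge2$ and $\kappa\ge2$, it is free.*
2. *If $0<\kappa\le1$ and $c<1/\kappa+\kappa^2/6-\kappa^3/8$, loading is costly.*
3. *For every $\varepsilon>0$ there is $\kappa_0>0$ such that loading is free whenever $0<\kappa\le\kappa_0$ and $c\ge1/\kappa+(1/6+\varepsilon)\kappa^2$.*

In other words, for small $\kappa$, free loading requires about $\kappa^3n/6$ empty places in the vehicle, and that many suffice.

**Corollary 3.3.** *With infinite capacity, loading is free if and only if $\liminf s/\sqrt n\ge2$. With capacity $\lceil n/s\rceil$, it is free if and only if $s/\sqrt n\to\infty$.*

**Proof.** Pass to subsequences on which $s/\sqrt n$ has a limit $c$, and apply Theorem 3.2. If $q=\lceil n/s\rceil$ and $2\le c<\infty$, then $\kappa=1/c\le1/2$ and part 2 applies. □

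The main difficulty in Theorem 3.1 is to rule out all nearly shortest circuits at once. We do so by showing that there are few of them. The proof of the next proposition is in the Appendix.

**Proposition 3.4.** *For every $\eta>0$ there is $\varepsilon>0$ such that whp at most $e^{\eta n}$ Hamiltonian cycles on $X_1,\dots,X_n$ have length at most $(\beta+\varepsilon)\sqrt n$.*

This is a counting counterpart of Aldous's essential uniqueness property [17], which has been conjectured for the Euclidean TSP (see [18]). Chatterjee and Ray [18] control the cycles whose length exceeds the optimum by $O(n^{-1/2})$. Here we need an excess of order $\sqrt n$. Our proof adapts the isolation argument of [19] to a Gibbs measure.

**Proof of Theorem 3.1.** Suppose first that $\rho_n(s,q)\ge\rho>0$ for large $n$. Two independent uniform orderings can be obtained by sorting $n$ independent uniform points of the square by each coordinate. Moving one point changes the deficiency by at most 1. By McDiarmid's inequality, such a pair is $s,q$-loadable with probability at most $e^{-2\rho^2n}$.

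Take $\varepsilon$ from Proposition 3.4 with $\eta=\rho^2/2$. Whp, both cities satisfy its conclusion and have no cycle shorter than $(\beta-\varepsilon/2)\sqrt n$. Skipping the depot turns a circuit into a cycle that is no longer, and each cycle comes from $2n$ circuits. Hence at most $4n^2e^{\rho^2n}$ pairs of circuits have cost at most $(2\beta+\varepsilon/2)\sqrt n$.

Condition on the two unlabeled sets of locations. These sets determine the pairs just counted, as geometric objects, while the matching between pickup and delivery locations remains uniform. Each pair is therefore loadable with probability at most $e^{-2\rho^2n}$. By the union bound, whp none is, and loading is costly. Applied along subsequences, this also shows that free loading implies $\rho_n(s,q)\to0$.

Conversely, suppose that $\rho_n(s,q)\to0$. We may assume that $s/\sqrt n\to c$ and $q/\sqrt n\to\kappa$ in $[0,\infty]$.

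*Case $c=\infty$.* Here the assumption on $\rho_n$ is not needed. Decreasing the capacity, we may take $q=\lceil n/s\rceil=o(\sqrt n)$. Let $s'=\lceil3\sqrt n\rceil$. Whp, the pairs $(P_1,D_1)$ and $(P_n,D_n)$ of Lemma 2.2 both have width at most $s'$.

Partition the items into $s'$ chains of $(P_1,D_1)$. Cut each chain into pieces of size $q$, leaving fewer than $q$ items. Keep all the pieces if there are at most $s-s'$ of them, and keep $s-s'$ pieces otherwise. In both cases, the set $U$ of remaining items has size at most $s'q=o(n)$. Proposition 2.1, applied to $(P_n,D_n)$, gives
$$\mathrm{OPT}_{s,q}\le Z+C+\mathrm{OPT}_{s',q}(U)\le Z+C\sqrt{s'q}=Z+o(\sqrt n).$$

*Case $c<\infty$.* Propositions 4.2 and 4.3, which are proved independently below, give $c\ge2$ and $c\kappa>1$. So there is $a\in(0,1]$ with $q\ge(1+a)n/s$ for large $n$. Fix $\zeta\in(0,1)$ and set
$$t=\lceil\sqrt{\zeta n}\rceil,\qquad s'=\lceil\zeta s\rceil,\qquad s''=\lceil s'/(1+a)\rceil .$$

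By Markov's inequality, whp $(P_t,D_t)$ becomes $s,q$-loadable after deleting a set $U_1$ of $o(n)$ items. Let $U_2$ be the union of the $s'$ smallest of the resulting $s$ chains. Then $|U_2|\le s'n/s\le s''q$ and $s'\le2s''$. Proposition 2.1 and Lemma 2.2 give
$$\mathrm{OPT}_{s'',q}(U_2)\le4\operatorname{cost}_{U_2}(P_t,D_t)\le C\sqrt{\zeta n}.$$

Reloading $U_2$ in this way releases $s'-s''=\Omega(\sqrt n)$ stacks, of total capacity $\Omega(n)$. Whp $(P_t,D_t)$ has width at most $3\sqrt n$, so the same two results give $\mathrm{OPT}_{s'-s'',q}(U_1)=o(\sqrt n)$.

Concatenate these two solutions with the restriction of $(P_t,D_t)$ to the other $s-s'$ chains. We get $\mathrm{OPT}_{s,q}\le Z+C\sqrt{\zeta n}+o(\sqrt n)$ whp. Since $\zeta$ is arbitrary, loading is free. □

**Proof of Theorem 3.2.** The case $c=\infty$ has just been treated. The other statements follow from Theorem 3.1 and Propositions 4.2–4.4. □

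## 4. Loading a random permutation…

In this section, the items are $n$ independent uniform points $(x,y)$ of the unit square, and $P$ and $D$ sort them by $x$ and by $y$. Chains are increasing sequences and antichains are decreasing ones. All rectangles are axis-parallel.

Whp, simultaneously for all rectangles $R\subseteq[0,1]^2$,
$$\text{every chain or antichain in }R\text{ has size at most }2\sqrt{n\operatorname{area}(R)}+o(\sqrt n),\tag{1}$$
where the error term is deterministic and independent of $R$. To see this, apply Theorem 1.2 to the finitely many rectangles of a $k\times k$ grid. Every rectangle lies in one of these whose area is larger by at most $4/k$, and $k$ is arbitrary.

We also need a lower bound that survives deletions.

**Lemma 4.1.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. Given $m\to\infty$ independent uniform points of a rectangle, whp every subset of at least $(1-\gamma)m$ of them contains a chain and an antichain of size at least $(2-\varepsilon)\sqrt m$.*

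**Proof.** Apply the exponential bound of Theorem 1.2, with $c=2-\varepsilon/2$, to each subset of size $\lceil(1-\gamma)m\rceil$. There are at most $(e/\gamma)^{\gamma m}$ such subsets. For small $\gamma$, the union bound tends to 0 and $(2-\varepsilon/2)\sqrt{1-\gamma}\ge2-\varepsilon$. □

For the rest of the section, $s/\sqrt n\to c$ and $q/\sqrt n\to\kappa$.

### 4.1. …into stacks of large capacity

**Proposition 4.2.** *If $c<2$, then $\liminf\rho_n(s,q)>0$. If $c\ge2$ and $\kappa\ge2$, then $\rho_n(s,q)\to0$.*

**Proof.** A chain meets an antichain at most once, so the first statement follows from Lemma 4.1. For the second, by (1), whp the points split into at most $(2+o(1))\sqrt n$ chains, each of size at most $(2+o(1))\sqrt n$. It suffices to delete $o(\sqrt n)$ chains, and $o(\sqrt n)$ points from each of the others. □

### 4.2. …into stacks of small capacity

A point close to $(1,0)$ or $(0,1)$ belongs to no long chain, so its stack cannot be filled. We compute the room lost in this way.

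**Proposition 4.3.** *If $0<\kappa\le1$ and $c<1/\kappa+\kappa^2/6-\kappa^3/8$, then $\liminf\rho_n(s,q)>0$.*

**Proof.** Suppose that $\rho_n(s,q)\to0$ along a subsequence. Delete as few points as possible and partition the others into $s$ chains of size at most $q$. Whp, $o(n)$ points are deleted.

Write $\xi=1-x$. Let $B$ be the corner square $\{\xi,y\le\kappa^2/4\}$. For $\tau\in[0,\kappa]$, consider the rectangle
$$R_\tau=\{2\sqrt y\le\tau,\ \ 2\sqrt\xi\le\kappa-\tau\}\subseteq B .$$
Let $B'$ and $R'_\tau$ be the mirror images of $B$ and $R_\tau$ in the diagonal $y=x$. No chain meets both $B$ and $B'$.

Let $\nu(\tau)$ be the number of chains of the partition that meet $R_\tau\cup R'_\tau$. Each of these two rectangles has area $\tau^2(\kappa-\tau)^2/16$. For fixed $\tau$, Lemma 4.1 therefore gives $\nu(\tau)\ge(\tau(\kappa-\tau)-o(1))\sqrt n$ whp. By Fatou's lemma,
$$\liminf\ \mathbb E\int_0^\kappa\frac{\nu(\tau)}{\sqrt n}\,d\tau\ \ge\ \frac{\kappa^3}{6}.\tag{2}$$

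Now let $S$ be a chain of the partition that meets $B$. Let $y_S$ and $\xi_S$ be the minima of $y$ and $\xi$ on $S\cap B$. The points of $S\cap B$ are consecutive in $S$. Earlier points of $S$ have $y\le y_S$, and later ones have $\xi\le\xi_S$. By (1),
$$|S|\le2\sqrt{ny_S}+2\sqrt{n\xi_S}+|S\cap B|+o(\sqrt n).$$
If $S$ meets $R_\tau$, then $2\sqrt{y_S}\le\tau\le\kappa-2\sqrt{\xi_S}$. Since $|S|\le q$, the set of such $\tau$ has measure at most
$$\frac{q-|S|+|S\cap B|}{\sqrt n}+o(1).$$
The same holds for $B'$.

Whp, the nonnegative numbers $q-|S|$ sum to $sq-n+o(n)$ over all the chains, and $B\cup B'$ contains $(\kappa^4/8+o(1))n$ points. Summing over the $O(\sqrt n)$ chains, we get whp
$$\int_0^\kappa\frac{\nu(\tau)}{\sqrt n}\,d\tau\le c\kappa-1+\frac{\kappa^4}{8}+o(1).$$
The left side is bounded, because $\nu\le s$. So the inequality also holds in expectation, and (2) gives $c\ge1/\kappa+\kappa^2/6-\kappa^3/8$, a contradiction. □

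The constant $1/6$ is best possible.

**Proposition 4.4.** *For every $\varepsilon>0$ there is $\kappa_0>0$ such that $\rho_n(s,q)\to0$ whenever $0<\kappa\le\kappa_0$ and $c\ge1/\kappa+(1/6+\varepsilon)\kappa^2$.*

The construction covers the two corners by pieces of Hammersley's lines [20] and prolongs them along the sides of the square. It then packs almost all the other points without further loss of room. The proof is in the Appendix.

## 5. The optimum with fewer stacks

In this section, item $i$ is the point $(X_i,Y_i)$ of $[0,1]^4$. Let $F_s(U)$ be the optimum with infinite capacity when the four arcs at the depots are not charged. Then $F_s(U)\le\mathrm{OPT}_s(U)\le F_s(U)+3$.

Cut $[0,1]^4$ into $k^4$ equal cubes $Q$, and list them so that consecutive cubes are adjacent. Concatenation in this order gives
$$F_s(U)\le\sum_QF_s(U\cap Q)+Ck^3.\tag{3}$$
Since $F_1(U\cap Q)\le3|U\cap Q|/k$, the choice $k=\lceil|U|^{1/4}\rceil$ gives
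$$\mathrm{OPT}_1(U)\le C|U|^{3/4}\quad\text{for every }U.\tag{4}$$

**Theorem 5.1.** *For all sequences $s,q$ with $sq\ge n$, whp*
$$\max\Big(\beta\sqrt n,\ \frac{3\,n^{3/4}}{4\sqrt s}\Big)\le\mathrm{OPT}_{s,q}\le C\Big(\sqrt n+\frac{n^{3/4}}{\sqrt s}\Big).$$

**Proof.** The bound $\beta\sqrt n$ follows from Theorem 1.1.

A loadable pair is determined by $P$, the stack of each item, and the stack of each position of $D$. So there are at most $n!\,s^{2n}$ such pairs. Fix one, and integrate the locations successively along its two circuits. Since $\int_{\mathbb R^2}e^{-\lambda|z|}dz=2\pi/\lambda^2$, we obtain
$$\Pr(\operatorname{cost}(P,D)\le L)\le e^{\lambda L}(2\pi/\lambda^2)^{2n}\quad\text{for all }\lambda>0 .$$
Taking $\lambda=4n/L$ and using $n!\le e\sqrt n\,(n/e)^n$ yields
$$\Pr(\mathrm{OPT}_s\le L)\le e\sqrt n\,\Big(\frac{e^3\pi^2s^2L^4}{64\,n^3}\Big)^n .$$
For $L=3n^{3/4}/(4\sqrt s)$, the base is less than $0.99$. This proves the lower bound.

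For the upper bound, Proposition 2.1 and monotonicity in $s$ let us assume that $q=\infty$ and $s\le\sqrt n$. Take $k=\lceil(n/s^2)^{1/4}\rceil$. The number $N$ of items in a cube satisfies $\mathbb EN\le s^2$. Given which items these are, they form a random instance scaled by $1/k$.

Apply Lemma 2.2 with $t=N$, and then Proposition 2.1, to this instance. The cube contributes at most $(C/k)(1+w/s)\sqrt N$ to (3), where the width $w$ satisfies $\mathbb E(w\mid N)\le C\sqrt N$ by Theorem 1.2. Its expected contribution is thus at most $Cs/k$, and
$$\mathbb E\,\mathrm{OPT}_s\le Ck^3s\le Cn^{3/4}/\sqrt s .$$

It remains to bound the fluctuations. Let $r_i$ be the distance in $\mathbb R^4$ from item $i$ to its nearest item $j$. Given a solution without $i$, insert $i$ just after $j$ in both orderings, in the chain of $j$. This costs at most $4r_i$, so deleting $i$ changes $\mathrm{OPT}_s$ by at most $4r_i$.

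The open balls of radii $r_i/2$ around the items are disjoint. Hence $\sum r_i^4\le C$, and so $\sum r_i^2\le C\sqrt n$. The Efron–Stein inequality gives $\operatorname{Var}\mathrm{OPT}_s\le C\sqrt n$, and Chebyshev's inequality finishes the proof. □

**Theorem 5.2.** *For every fixed $s$ there is a constant $\beta_s$, with $3/4\le\beta_s\sqrt s\le C$, such that $\mathrm{OPT}_{s,q}/n^{3/4}\to\beta_s$ in probability for every sequence $q\ge n/s$.*

**Proof.** We use Steele's theorem [21]. It applies to a functional on finite subsets of $\mathbb R^4$ that vanishes on the empty set, is monotone, translation invariant and homogeneous of degree one, has finite variance on uniform samples, and satisfies (3). It states that the value on $n$ uniform points, divided by $n^{3/4}$, converges almost surely to a constant.

The functional $F_s$ has all these properties. Call its constant $\beta_s$. The bounds on $\beta_s$ follow from Theorem 5.1. Since $\mathrm{OPT}_{s,q}\ge\mathrm{OPT}_s$, only an upper bound for finite $q$ is needed.

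Fix $k$. Whp, each of the $k^4$ cubes contains at most $M=2n/k^4$ items, and the optima of the cubes sum to
$$(1+o(1))\,k^4\cdot k^{-1}\beta_s(n/k^4)^{3/4}=(\beta_s+o(1))n^{3/4}.$$
Concatenate these solutions as in (3), and join their chains by Lemma 2.3. Each of the $s$ resulting chains has at most $n/s+M\le q+M$ items.

Remove the excess items, at most $sM$ in all, and append a one-stack solution for them. They now form a chain that follows all other items in both orderings, so they can be distributed arbitrarily among the empty places. By (4), the extra cost is at most $Cs^{3/4}n^{3/4}/k^3$. Since $k$ is arbitrary, the result follows. □

Thus the smallest feasible capacity changes the optimum by a factor $1+o(1)$ when $s$ is fixed or $s/\sqrt n\to\infty$. By Theorem 3.2, it changes the optimum by a factor bounded away from 1 when $s/\sqrt n\to c\in[2,\infty)$.

## 6. Consequences for the formulation

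The formulation of [2] has arc variables $x^P,x^D$ and precedence variables $y^P,y^D$. The convex hull of its solutions, for infinite capacity, is denoted by $DTSPMS_{n,s}$.

Let $\mathcal R$ be the relaxation defined by *all* valid inequalities for $DTSPMS_{n,s}$ that do not involve both $x^P$ and $x^D$. These include the facets of [2, Theorem 3.2], the circuit inequalities of [2, Section 4], and all set covering inequalities on the precedence variables, such as those of [22]. The following statement builds on the averaging example of [2, Section 4].

**Corollary 6.1.** *The minimum cost over $\mathcal R$ is $Z$. It is at most $Z+C$ if the symmetry-breaking equation $y^P_{12}=1$ is added. In both cases, the integrality gap is whp $\Theta(1+n^{1/4}/\sqrt s)$.*

**Proof.** The TSP lower bound for each city is one of the inequalities defining $\mathcal R$, so the minimum is at least $Z$.

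Write $z(P,D)$ for the characteristic point of the pair of circuits represented by $(P,D)$. Every point $z(P,P)$ belongs to $DTSPMS_{n,s}$. Let $(P,D)$ attain $Z$, and let $P'$ and $D'$ be the reverse orderings. The point
$$z^*=\tfrac12z(P,D)+\tfrac12z(P',D')$$
has cost $Z$, and all its precedence variables equal $1/2$.

Outside $x^D$, the point $z^*$ agrees with $\frac12z(P,P)+\frac12z(P',P')$. Outside $x^P$, it agrees with $\frac12z(D,D)+\frac12z(D',D')$. Hence $z^*\in\mathcal R$.

To obtain $y^P_{12}=1$, move items 1 and 2, in this order, to the front of all four orderings. This costs at most $C$ and preserves both agreements. The gap then follows from Theorems 1.1 and 5.1. □

For two stacks, the gap is therefore $\Theta(n^{1/4})$. Any valid inequality that reduces its order must involve the arc variables of both cities.

## 7. Concluding remarks

We have found the order of the optimum of the random double TSP for all feasible numbers of stacks and capacities. We have also reduced the question of free loading to one about a single random permutation.

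Three points remain open. The boundary between free and costly loading is determined for $\kappa\ge2$ and to second order as $\kappa\to0$, but not in between. When $s\to\infty$ below the threshold $2\sqrt n$, we only know that capacity changes the optimum by a factor of at most 2. Finally, our proof of Proposition 3.4 gives no explicit $\varepsilon$, so it does not tell how fast the price of loading grows just below the threshold.

## Appendix

**Proof of Proposition 3.4.** Rescale the square to have area $n$. Let $\ell(T)$ be the length of an undirected Hamiltonian cycle $T$. By Theorem 1.1, $\min_T\ell(T)/n\to\beta$ in probability.

For $b\ge1$, set $\Xi=\sum_Te^{-b\ell(T)}$ and $\mu(T)=e^{-b\ell(T)}/\Xi$. Write $\langle\cdot\rangle$ for averages under $\mu$, and $H$ for entropy with natural logarithms. Then
$$\log\Xi=H(\mu)-b\langle\ell\rangle.\tag{5}$$

For an unordered pair $g=\{j,k\}$ not containing $i$, let $d_i(g)=|X_i-X_j|+|X_i-X_k|$. Let $p_i(g)$ be the probability under $\mu$ that $j$ and $k$ are the neighbors of $i$, and let $\langle d_i\rangle=\sum_gp_i(g)d_i(g)$. A cycle is determined by its pairs of neighbors, so
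$$H(\mu)\le\sum_iH(p_i),\qquad\sum_i\langle d_i\rangle=2\langle\ell\rangle.\tag{6}$$

For $r>0$, let $\sigma_i$ be the sum of $p_i(g)p_i(g')$ over all ordered pairs $g\ne g'$ with $d_i(g),d_i(g')\le r$.

**Claim A.1.** *For fixed $r$, we have $\mathbb E\sigma_i\le\Phi_r(b)$, where $\Phi_r(b)$ does not depend on $n$ and tends to 0 as $b\to\infty$.*

**Proof.** Fix $g\neq g'$. We can write $p_i(g)=\omega_g\,e^{-bd_i(g)}/\Xi$, where $\omega_g>0$ does not depend on $X_i$. With $\tau=\log(\omega_g/\omega_{g'})$, we have
$$p_i(g)p_i(g')\le\min\Big(\frac{p_i(g)}{p_i(g')},\frac{p_i(g')}{p_i(g)}\Big)=\exp\big(-|b(d_i(g)-d_i(g'))-\tau|\big).$$

Let $g\cup g'=\{j_1,\dots,j_m\}$, where $m\in\{3,4\}$, $g=\{j_1,j_2\}$, and $g'$ is $\{j_1,j_3\}$ or $\{j_3,j_4\}$. Take $X_{j_1}$ as the origin. Let $z=(z_2,\dots,z_m)$ be the positions of $X_{j_2},\dots,X_{j_m}$, and let $x$ be that of $X_i$. Then $d_i(g)-d_i(g')$ is a function $f_z(x)$.

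The pair $(g,g')$ contributes to $\sigma_i$ only if $|x|\le r$ and all $|z_k|\le2r$. Set
$$\psi_b(z)=\sup_{\tau\in\mathbb R}\int_{|x|\le r}e^{-|bf_z(x)-\tau|}\,dx,\qquad I_m(b)=\int_{|z_2|,\dots,|z_m|\le2r}\psi_b(z)\,dz .$$
Each point has density at most $1/n$. Integrating first over $X_i$, we see that the expected contribution of $(g,g')$ is at most $n^{-m}I_m(b)$. There are at most $n^m$ pairs for each $m$, so we may take $\Phi_r=I_3+I_4$.

Suppose that $0,z_2,\dots,z_m$ are distinct. Then $f_z$ is real analytic on the connected complement of these points. It is not constant, since it is continuous everywhere and not differentiable at $z_2$. Hence all its level sets have measure zero.

The image under $f_z$ of Lebesgue measure on the disc $|x|\le r$ is therefore a finite measure without atoms. The largest mass $\alpha_b$ that it gives to an interval of length $2/\sqrt b$ tends to 0. Consequently,
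$$\psi_b(z)\le\alpha_b+\pi r^2e^{-\sqrt b}\longrightarrow0 .$$
Since $\psi_b\le\pi r^2$, dominated convergence proves the claim. □

Fix $\lambda\in(0,1/4)$ and set $r=10\lambda^{-1}\log(1/\lambda)$. Choose $b\ge1$ with $5\log(1/\lambda)\Phi_r(b)\le\lambda$.

Let $g^*$ maximize $p_i$. By Markov's inequality,
$$1-p_i(g^*)\le1-\sum_gp_i(g)^2\le\sigma_i+2\langle d_i\rangle/r .$$
For any positive weights $a_g$, Jensen's inequality gives
$$H(p_i)\le\sum_gp_i(g)\log(1/a_g)+\log\sum_ga_g .$$
Take $a_{g^*}=1$, and $a_g=\lambda^5e^{-\lambda d_i(g)}$ for $g\ne g^*$. By the choice of $r$,
$$H(p_i)\le5\log(1/\lambda)\,\sigma_i+2\lambda\langle d_i\rangle+\lambda^5\sum_ge^{-\lambda d_i(g)} .$$
The last sum has expectation at most $\frac{n^2}{2}\big(\frac{2\pi}{\lambda^2n}\big)^2\le20\lambda^{-4}$. With (5) and (6), we obtain
$$\mathbb E\log\Xi\le21\lambda n-(b-4\lambda)\,\mathbb E\langle\ell\rangle\le\big(21\lambda+4\lambda\beta-b\beta+o(1)\big)n.\tag{7}$$

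We next show that $\log\Xi$ is concentrated. Let $\Xi_i$ be defined like $\Xi$, without the point $X_i$. Let $r_i$ be the distance from $X_i$ to its nearest neighbor. Skipping $X_i$ does not lengthen a cycle, and inserting it next to its nearest neighbor adds at most $2r_i$. Thus
$$e^{-2br_i}\,\Xi_i\le\Xi\le n\,\Xi_i .$$
The open discs of radii $r_i/2$ around the points are disjoint, so $\sum r_i^2\le Cn$. The Efron–Stein inequality gives $\operatorname{Var}\log\Xi\le n\log^2n+Cb^2n=o(n^2)$.

By (7), whp $\log\Xi\le(22\lambda+4\lambda\beta-b\beta)n$. Put $\varepsilon=\lambda/b$. The number of cycles with $\ell(T)\le(\beta+\varepsilon)n$ is at most $\Xi\,e^{b(\beta+\varepsilon)n}$, hence whp at most $e^{(23+4\beta)\lambda n}$. It suffices to take $\lambda\le\eta/(23+4\beta)$. □

**Proof of Proposition 4.4.** Let $\varepsilon\le1/6$ with $1/\varepsilon$ an integer, and set
$$\lambda=1+8\varepsilon,\qquad K=33/\varepsilon,\qquad\delta=(K\kappa/2)^2 .$$
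Note that
$$(1-3\varepsilon)(\lambda-2\varepsilon)\ge1.\tag{8}$$
We take $\kappa$ small in terms of $\varepsilon$. In particular, $\delta\le\min(\varepsilon/4,\kappa/3)$.

We show that whp all but an arbitrarily small fraction of the points can be covered by at most
$$\big(1/\kappa+\lambda^3\kappa^2/6+o(1)\big)\sqrt n\tag{9}$$
chains of size at most $q$. Since $\lambda\to1$ as $\varepsilon\to0$, this proves the proposition.

Give each point, independently, type 0, 1 or 2 with probabilities $1-2\varepsilon$, $\varepsilon$ and $\varepsilon$. We work on the event that (1) holds, and that the law of large numbers and Lemma 4.1 hold in the finitely many regions where they are used below.

*Step 1: covering the corners.* Write $\xi=1-x$. Let $B=\{\xi,y\le\delta\}$, and let $B'$ be its mirror image in the diagonal. We describe the construction for $B$, and treat $B'$ symmetrically.

On $B$, use the coordinates $u=2\sqrt\xi/\kappa$ and $v=2\sqrt y/\kappa$, which range over $[0,K]$. Let $\Omega=\{u+v\le\lambda\}$, and cut $[0,K]^2$ into cells of side $\varepsilon$.

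For a point $p\in B$, let $h(p)$ be the largest size of an antichain in the closed rectangle with opposite corners $p$ and $(1,0)$. If another point $p'$ lies in that rectangle, then $h(p')<h(p)$. Hence each *layer* $\{h=j\}$ is a chain.

By (1), $h(p)\le(uv\kappa^2/2+o(1))\sqrt n$. So there are at most $K^2\kappa^2\sqrt n$ layers, and all points of layer $j$ satisfy
$$uv\ge t_j:=\frac{2j}{\kappa^2\sqrt n}-o(1),\tag{10}$$
where the error term does not depend on $j$.

Split each layer into its part inside $\Omega$ and, for each cell, its part in that cell outside $\Omega$. Call the nonempty parts *seeds*. The two corners contain at most $C_\varepsilon\kappa^2\sqrt n$ seeds, where $C_\varepsilon$ depends only on $\varepsilon$. By (1), each seed has at most $(2\delta+o(1))\sqrt n\le q$ points.

For a seed $S$, let $u_S$ and $v_S$ be the minima of $u$ and $v$ on $S$, rounded down to multiples of $\varepsilon$. If $S$ lies outside $\Omega$, it lies in a single cell, so
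$$u_S+v_S\ge\lambda-2\varepsilon.\tag{11}$$
If $S$ is the part of layer $j$ inside $\Omega$, then (10) gives $u(\lambda-u)\ge t_j$ and $v(\lambda-v)\ge t_j$ on $S$. Hence $t_j\le\lambda^2/4$ and
$$u_S+v_S\ge\lambda-2\varepsilon-\sqrt{\lambda^2-4t_j}.\tag{12}$$

*Step 2: prolonging the seeds.* All points of the strip $\{x<1-\delta,\ y<(v_S\kappa/2)^2\}$ precede $S$ in both coordinates. If $v_S>0$, the number $m$ of points of type 0 in this strip satisfies
$$m\sim(1-2\varepsilon)(1-\delta)v_S^2\kappa^2n/4,\qquad m\ge\varepsilon^2\kappa^2n/8 .$$

We treat the seeds of both corners one at a time, and never extend a seed beyond size $q$. So at most $2C_\varepsilon\kappa^3n$ points are ever used. For small $\kappa$, this is less than $\gamma m$, where $\gamma=\gamma(\varepsilon)$ comes from Lemma 4.1. The strip therefore always contains a chain of unused points of type 0 of size at least
$$(2-\varepsilon)\sqrt m\ge(1-3\varepsilon)v_S\,q .$$
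Likewise, all points of the strip $\{\xi<(u_S\kappa/2)^2,\ y>\delta\}$ follow $S$, and it contains such a chain of size at least $(1-3\varepsilon)u_S\,q$. Both strips avoid $B\cup B'$.

Add the points of these two chains to $S$, stopping if the size reaches $q$. By (8) and (11), every seed outside $\Omega$ reaches size $q$. By (8) and (12), the seed of layer $j$ inside $\Omega$ falls short by at most $q\sqrt{\lambda^2-4t_j}$. Summing over $j$ and over both corners, the number of empty places is at most
$$2q\cdot\frac{\kappa^2\sqrt n}{2}\Big(\int_0^{\lambda^2/4}\sqrt{\lambda^2-4t}\,dt+o(1)\Big)=q\Big(\frac{\lambda^3\kappa^2}{6}+o(1)\Big)\sqrt n.\tag{13}$$

*Step 3: packing the remaining points.* Consider the *fan* $\{\delta x\le y\le x\}$ and its images under the group generated by $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(1-y,1-x)$. These symmetries preserve chains and preserve $B\cup B'$. We obtain two fans with apex $(0,0)$ and two with apex $(1,1)$.

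The four fans cover the complement of $B\cup B'$. Indeed, a point outside $B$ with $y\le x$ satisfies $y>\delta\ge\delta x$ or $1-x>\delta\ge\delta(1-y)$.

Assign each remaining point to a fan containing it. Whenever possible, choose apex $(0,0)$ for points of type 1 and apex $(1,1)$ for points of type 2. By symmetry, it is enough to treat the first fan.

Fix a large integer $J$. Then fix $\eta\in(0,J^{-2}]$ such that $1/\delta$ is an integer power of $1+\eta$. Cut the fan into finitely many wedges
$$W=\{\theta x\le y\le(1+\eta)\theta x\},\qquad\theta=\delta,\ \delta(1+\eta),\ \dots$$
Let $N_W$ be the number of points of $W$ assigned to this fan, and let $k_W=\lceil N_W/q\rceil$.

The points of type 1 in $W\cap\{x\le1/2\}$ were not used in Steps 1 and 2. Hence $N_W\ge(\varepsilon\theta\eta/8-o(1))n$. Since $\sqrt\theta\ge K\kappa/2$, this gives
$$k_W\ge\big(\tfrac{33}{16}\eta\sqrt\theta-o(1)\big)\sqrt n .$$

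Now let $(x,y)$ and $(x',y')$ be the leftmost and rightmost points of an antichain in $W$. Then
$$\theta x\le\theta x'\le y'\le y\le(1+\eta)\theta x .$$
So the antichain lies in a rectangle with sides at most $\eta$ and $\eta\theta$. By (1), its size is at most $(2\eta\sqrt\theta+o(1))\sqrt n$, which is at most $k_W$ for large $n$.

Discard the points assigned to the fan whose abscissa lies in one of the intervals $(j/J-\eta,\,j/J]$, for $1\le j\le J$. There are at most $(1/J+o(1))n$ of them. The other points assigned to $W$ fall into $J$ blocks according to their abscissas.

If $(x,y)$ is in an earlier block than $(x',y')$, then $y\le\theta(x+\eta)<\theta x'\le y'$. Thus any union of one chain from each block is a chain.

Each block has width at most $k_W$, so it splits into $k_W$ chains. By (1), each of these has size at most $M=3\sqrt{n/J}$. Lemma 2.3 joins them into $k_W$ chains of size at most $N_W/k_W+M\le q+M$. Discard at most $M$ points from each, to bring its size down to at most $q$.

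Finally, we count. The points used in Steps 1 and 2, together with the numbers $N_W$ over all four fans, add up to $n$. Rounding up $N_W/q$ adds $O(1)$ chains in all. By (13), the total number of chains is at most
$$n/q+(\lambda^3\kappa^2/6+o(1))\sqrt n,$$
which is (9). The number of discarded points is $O(n/\sqrt J)$, with a constant depending only on $\kappa$. Since $J$ is arbitrary, the proof is complete. □
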